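\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{procedure}{Procedure Subsampled IPWRA}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Normal}{\mathrm{Normal}}

\begin{document}

\begin{center}
{\Large How Many Weighted Sums Does Doubly Robust Estimation of Local Average Treatment Effects Require?}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} With $K$ regressors, the inverse probability weighted regression adjustment (IPWRA) estimator of the local average treatment effect (LATE) uses the outcomes only through $2K$ weighted sums, whose weights do not depend on the outcomes. With a linear mean function, these sums can be merged into one. We ask how far they can be reduced when the mean is logistic or exponential, and find that they can hardly be reduced at all. Let $K\approx N^a$ with $a<1/2$. IPWRA is then $\sqrt N$-consistent if either working model is correct. By contrast, every function of $M\le N^b$ such sums, $b<a$, has worst-case error at least $N^{-o(1)}\sqrt{K/(MN)}$ under a correct outcome model. This holds however the weights are chosen from the covariates, instruments, and treatments, and however the sums are combined. The number of sums needed for $\sqrt N$ double robustness therefore jumps from one to $K^{1-o(1)}$ when the linear mean is replaced by either of these range-respecting means. In finely stratified designs, a subsampled version of IPWRA attains the exponent in the lower bound.

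\section{Introduction}

Many estimators of causal effects are weighted sums of the observed outcomes. For the local average treatment effect (LATE) of \citet{IA}, examples include the Wald estimator, two-stage least squares, matching, and estimators based on the weights of \citet{Abadie}. In each case the weights can be computed before any outcome is seen. This keeps the design of a study apart from its analysis \citep{Rubin}. It is also convenient when the outcomes are held by an agency that will report totals but not individual records.

Regression adjustment with a linear model is of this form too \citep{RSLR,Kline,BDFO}. Indeed, \citet{SUW25} show that, with suitably estimated propensity scores and linear means, the leading doubly robust (DR) estimators are numerically equal to inverse probability weighting. They also note that the equality is lost with the nonlinear means recommended in \citet{SUW22} [SUW (2022)]. That paper estimates LATE by \textit{inverse probability weighted regression adjustment (IPWRA)}, with a logistic or exponential mean chosen to keep fitted values in the logical range of the outcome.

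Part of the weighting interpretation survives, however. SUW (2022) use canonical links, so the outcomes enter the first-order conditions only through the inverse probability weighted totals of $X_iY_i$ in the two instrument groups. With $K$ regressors, IPWRA is a nonlinear function of $2K$ weighted sums. Since LATE is a single number, it is natural to ask whether so many are needed. Could a researcher compute a moderate number of well-chosen weighting estimators, combine them in some nonlinear way, and keep the guarantees of IPWRA?

The closest results we know concern a single sum. With Gaussian errors, one sum is nearly minimax over a convex class of regression functions \citep{Donoho}, while it can have a suboptimal rate over a nonconvex class \citep{CL}. Weights that balance a whole class of functions are $\sqrt N$-consistent when the class is small enough \citep{Kallus,HMZ}, which covers logistic and exponential models with fixed $K$. Lower bounds for many linear measurements are known in computer science \citep[e.g.,][]{PW}, but for different problems, in which the measurements cannot be tailored to an observed design. We are not aware of an earlier lower bound on the number of weighted sums needed to estimate a treatment effect.

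This paper provides one. When $K$ grows as a power of $N$, we show that $K^{1-o(1)}$ sums are necessary, so IPWRA is minimal up to a factor smaller than any power of $N$. The main difficulty is that both the weights and the function applied to the sums are unrestricted. Our argument shows that, when there are many more strata than sums, nonlinear processing cannot separate two mixtures of outcome models whose mean outcome vectors agree. This resembles the near linearity of low-dimensional projections in \citet{HL}, except that we need it for every projection rather than for most.

Section \ref{setting} describes the setting. Section \ref{upper} verifies that IPWRA keeps its $\sqrt N$ double robustness as $K$ grows. Section \ref{lower} states and proves the lower bound, which also applies to the local average treatment effect on the treated (LATT). Section \ref{attain} gives a procedure that attains the trade-off between accuracy and the number of sums in stratified designs. Section \ref{conclusion} discusses what remains open.

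\section{The Setting}\label{setting}

We observe $N$ independent draws of $(Y,W,Z,X)$, where the treatment $W$ and the instrument $Z$ are binary. The row vector $X$ has at most $K=\lfloor N^a\rfloor$ elements, whose span contains the constant. Here $0<a<1/2$ is fixed, and the population may change with $N$.

\begin{assumption}[Instrument Validity]\label{a1}
$W=W(Z)$, $Y=Y(W)$, $W(1)\ge W(0)$, and $[Y(0),Y(1),W(0),W(1)]\perp Z\mid X$. $\square$
\end{assumption}

\noindent Write $\eta(X)=\PP(Z=1|X)$, $\mu_z(X)=\E(Y|X,Z=z)$, and $\rho_z(X)=\E(W|X,Z=z)$. Given overlap and a positive share of compliers, \citet[Theorem 1]{Frolich} shows that
\begin{equation}\label{late}
\tau_{LATE}=\frac{\theta_1-\theta_0}{\pi_1-\pi_0},\qquad \theta_z=\E[\mu_z(X)],\quad \pi_z=\E[\rho_z(X)].
\end{equation}

Let $\Lambda$ be the logistic function, and let $m$ be the identity, $\Lambda$, or $\exp$. IPWRA first fits a logit of $Z$ on $X$ by maximum likelihood, giving $\hat\gamma$. With $\hat w_{1i}=Z_i/\Lambda(X_i\hat\gamma)$ and $\hat w_{0i}=(1-Z_i)/[1-\Lambda(X_i\hat\gamma)]$, it then solves
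\begin{equation}\label{foc}
\sum_{i=1}^N\hat w_{zi}X_i'\,m(X_i\hat\beta_z)=\sum_{i=1}^N\hat w_{zi}X_i'Y_i,\qquad z=0,1,
\end{equation}
and sets $\hat\theta_z=N^{-1}\sum_i m(X_i\hat\beta_z)$. Replacing $(Y,m)$ by $(W,\Lambda)$ gives $\hat\delta_z$ and $\hat\pi_z$, and substitution in (\ref{late}) gives $\hat\tau_{DRLATE}$. Stars denote solutions of the corresponding population equations. Fix a constant $C_0\ge3$.

\begin{assumption}[Regularity]\label{a2}
(i) $\E(X'X)$ is nonsingular and $X[\E(X'X)]^{-1}X'\le C_0K$.
(ii) $\eta(X)$, $1-\eta(X)$, and $\pi_1-\pi_0$ are at least $1/C_0$.
(iii) $\gamma^*$, $\beta_z^*$, and $\delta_z^*$ exist, and $|X\gamma^*|,|X\beta_z^*|,|X\delta_z^*|\le C_0$.
(iv) $0\le Y\le C_0$, with $Y\le1$ if $m=\Lambda$. $\square$
\end{assumption}

\noindent This assumption excludes high leverage, limited overlap, weak instruments, and heavy tails. None of these familiar difficulties is behind our lower bound.

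Among the populations satisfying both assumptions, let $\mathcal P_N^{PS}$ contain those with $\eta(X)=\Lambda(X\gamma^*)$. Let $\mathcal P_N^{OM}$ contain those with $\mu_z(X)=m(X\beta_z^*)$ and $\rho_z(X)=\Lambda(X\delta_z^*)$ for both $z$. An estimator is \textit{$\sqrt N$ doubly robust} if its error is $O_p(N^{-1/2})$ uniformly over $\mathcal P_N^{PS}\cup\mathcal P_N^{OM}$.

The \textit{design} $\mathcal D$ consists of $(X_i,Z_i,W_i)_{i\le N}$ and any independent randomization. With $\mathbf Y=(Y_1,\dots,Y_N)'$, an \textit{$M$-sum estimator} is any estimator
\[
\hat\tau=\Psi\big(A(\mathcal D)\mathbf Y,\ \mathcal D\big),
\]
where $A(\mathcal D)$ is an $M\times N$ matrix and $A$ and $\Psi$ are measurable. The weights may be negative or unbounded, and the sums are observed exactly. The treatments may be used freely, so the first stage does not count toward $M$.

Throughout, $|\cdot|$ is the Euclidean norm of the entries of a vector, matrix, or tensor, and $\|\cdot\|$ is the operator norm. Dots denote derivatives, and $\EN$ is the sample average. The constants $c,C>0$ do not depend on $N$, which is taken to be large. We use the following consequence of the matrix Bernstein inequality \citep[Theorem 1.4]{Tropp}. If $Q_h$ are independent positive semidefinite $p\times p$ matrices with $\|Q_h\|\le\varrho$ and $\|\sum_h\E Q_h\|\le C$, then for each fixed $x>0$,
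\begin{equation}\label{bern}
\PP\Big(\big\|\textstyle\sum_h(Q_h-\E Q_h)\big\|>x\Big)\le 2p\,e^{-c/\varrho},
\end{equation}
where $c$ depends only on $x$ and $C$.

\section{Doubly Robust Estimation with $2K$ Sums}\label{upper}

The outcomes appear only on the right side of (\ref{foc}), so IPWRA is a $2K$-sum estimator. If $m$ is the identity, $\hat\tau_{DRLATE}$ is linear in $\mathbf Y$ and is a one-sum estimator. The next result uses standard methods for models of increasing dimension \citep{Portnoy,HS}. We prove it so that the upper and lower bounds refer to the same populations.

\begin{theorem}[Sufficiency of $2K$ Sums]\label{t1}
For each of the three mean functions, $\hat\tau_{DRLATE}$ is $\sqrt N$ doubly robust. $\square$
\end{theorem}

\begin{proof}
Take any sequence of populations in $\mathcal P_N^{PS}\cup\mathcal P_N^{OM}$. By linear invariance, assume $\E(X'X)=I$. By (\ref{bern}), with probability approaching one, $\EN(X'X)\preceq2I$ and $\EN(\one\{Z=z\}X'X)\succeq cI$. In particular, $|\EN(X'x)|^2\le2\EN(x^2)$ for any numbers $x_i$.

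\emph{Step 1: a generic fit.} Consider $\EN\{wX'[R-m(X\beta)]\}=0$, with bounded responses $R_i$, weights $0\le w_i\le C$, and $\EN(wX'X)\succeq cI$. Suppose that $|X\beta^*|\le C_0$ and
\[
U\equiv\EN\{wX'[R-m(X\beta^*)]\}\quad\text{satisfies}\quad |U|=O_p(\sqrt{K/N}).
\]
On the ball $|\beta-\beta^*|\le K^{-1/2}$ all indexes are bounded, so the concave quasi-log likelihood has Hessian at most $-cI$. Since $|U|=o_p(K^{-1/2})$, its maximizer lies inside the ball with probability approaching one. The error $\Delta=\hat\beta-\beta^*$ satisfies
\begin{equation}\label{rate}
|\Delta|=O_p(\sqrt{K/N}),\qquad s\equiv\max_i|X_i\Delta|=o_p(1).
\end{equation}
With $\mathcal H=\EN[w\dot m(X\beta^*)X'X]$, Taylor's theorem gives $|\Delta-\mathcal H^{-1}U|\le Cs|\Delta|$.

Call the fit \emph{correct} if, given variables that determine all $(X_i,w_i)$, the $R_i$ with $w_i>0$ are independent with means $m(X_i\beta^*)$. In that case Hoeffding's inequality gives $\max_i|X_i\mathcal H^{-1}U|=O_p(\sqrt{K\log N/N})$. Hence
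\[
s\le O_p(\sqrt{K\log N/N})+C\sqrt K|\Delta|\,s .
\]
The last term is $o_p(s)$, and so $|\Delta-\mathcal H^{-1}U|=O_p(K\sqrt{\log N}/N)=o_p(N^{-1/2})$. For a nonrandom row vector $y$ with $|y|\le C$, the term $y\mathcal H^{-1}U$ has conditional mean zero and variance $O(1/N)$. A correct fit therefore satisfies
\begin{equation}\label{dir}
y\Delta=O_p(N^{-1/2}).
\end{equation}

\emph{Step 2: the four means.} Step 1 gives (\ref{rate}) for $\Delta_\gamma=\hat\gamma-\gamma^*$. Put $w^*=Z/\Lambda(X\gamma^*)$ and $m^*=m(X\beta_1^*)$. Then $\EN(\hat w_1-w^*)^2=O_p(K/N)$, so Step 1 also gives (\ref{rate}) for $\Delta_\beta=\hat\beta_1-\beta_1^*$. Because the span of $X$ contains the constant, (\ref{foc}) implies $\hat\theta_1=\EN\{m(X\hat\beta_1)+\hat w_1[Y-m(X\hat\beta_1)]\}$. Expanding this expression,
\[
\hat\theta_1=\EN[m^*+w^*(Y-m^*)]+y_1\Delta_\beta-y_2\Delta_\gamma+O_p(K/N),
\]
where $y_1=\E[(1-w^*)\dot m(X\beta_1^*)X]$ and $y_2=\E[Ze^{-X\gamma^*}(Y-m^*)X]$ have bounded norms. We have used that the sample versions of $y_1$ and $y_2$ differ from them by $O_p(\sqrt{K/N})$.

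The leading average has mean $\theta_1$ under either model. In $\mathcal P_N^{PS}$, $y_1=0$ and (\ref{dir}) applies to $\Delta_\gamma$. In $\mathcal P_N^{OM}$, $y_2=0$ and (\ref{dir}) applies to $\Delta_\beta$, conditionally on all $(X_i,Z_i)$. Thus $\hat\theta_1-\theta_1=O_p(N^{-1/2})$. The same argument covers $\hat\theta_0$, $\hat\pi_1$, and $\hat\pi_0$, and the denominator in (\ref{late}) is bounded away from zero.
\end{proof}

\section{A Lower Bound on the Number of Sums}\label{lower}

\begin{theorem}[Necessity of $K^{1-o(1)}$ Sums]\label{t2}
Let $m$ be logistic or exponential, and fix $0\le b<a$ and $\nu>0$. Every sequence of $M$-sum estimators with $M\le N^b$ satisfies
\[
\liminf_{N\to\infty}\ \sup_{P\in\mathcal P_N^{OM}}P\Big(|\hat\tau-\tau_{LATE}|\ge N^{-1/2+(a-b)/2-\nu}\Big)\ge\frac12 .
\]
In particular, no such sequence is $\sqrt N$ doubly robust. The same bound holds for LATT. $\square$
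\end{theorem}

\noindent Table \ref{tab} summarizes Theorems \ref{t1} and \ref{t2}.

\begin{table}[h]
\centering
\caption{Weighted Sums Needed for $\sqrt N$ Double Robustness}\label{tab}
\smallskip
\begin{tabular}{ccc}
\hline\hline
\textbf{Mean Function}&\textbf{Used by IPWRA}&\textbf{Needed by Any Estimator}\\
\hline
Linear&$1$&$1$\\
Logistic&$2K$&$K^{1-o(1)}$\\
Exponential&$2K$&$K^{1-o(1)}$\\
\hline
\end{tabular}
\end{table}

The proof compares two priors on $\mathcal P_N^{OM}$ with opposite treatment effects. Section \ref{family} constructs them. As in \citet{RTLV}, the same hidden signs enter the propensity score and the outcome mean. Section \ref{design} shows that, given the design, the two priors imply almost the same mean for $\mathbf Y$. Sections \ref{smooth} and \ref{finish} pass from equal means to nearly equal distributions of the sums.

\subsection{A Family of Populations}\label{family}

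Fix $\zeta>0$ with $4\zeta<\nu$ and $5\zeta<a-b$. Fix an odd integer $r\ge20/\zeta$ and an integer $q\ge2/\zeta$. Constants may depend on these choices. Set
\[
\kappa=N^{-\zeta},\quad k=\lceil N^\zeta\rceil,\quad d=1+rk,\quad g=\lfloor K/d\rfloor,\quad \lambda=\kappa\sqrt{g/N},\quad \sigma=1/\log N.
\]

\emph{Covariates.} Each unit has a stratum $H\in\{1,\dots,g\}$, levels $I_1,\dots,I_r\in\{1,\dots,k\}$, and signs $D_1,\dots,D_r\in\{-1,1\}$, all independent and uniform. The regressors are $\one\{H=h\}$ and $\one\{H=h,I_l=j\}D_l$ for all $h,l,j$. They are orthogonal, and $X[\E(X'X)]^{-1}X'=gd\le K$.

\emph{Instrument and treatment.} Stratum $h$ has a hidden array $v_h\in\{-1,1\}^{r\times k}$. For a unit in that stratum, define
\[
u=\frac1r\sum_{l=1}^rD_l\,v_h(l,I_l),\qquad \chi=\prod_{l=1}^rD_l\,v_h(l,I_l),\qquad \eta(X)=\frac{1+\lambda\chi}{2}.
\]
The index $u$ is linear in $X$ and takes values in $\mathcal U=\{-1,-1+2/r,\dots,1\}$. The product $\chi=(-1)^{r(1-u)/2}$ is an odd function of $u$. It is orthogonal to every regressor, so $\gamma^*=0$. Independently of $(X,Z)$, a unit is an always-taker, a never-taker, or a complier with probability $1/3$ each. Thus $\rho_0=1/3$ and $\rho_1=2/3$. Write $S=2Z-1$.

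\emph{Outcomes.} Let $m(\alpha)=1/2$. Each stratum is in one of the following regimes.
\begin{itemize}
\item \emph{Slope $t$}, where $|t|\le1/2$. Both potential outcomes equal $m(\alpha+tu)$ plus a common independent $\Normal(0,\sigma^2)$ error conditioned to lie in $[-0.1,0.1]$. There is no treatment effect.
\item \emph{Effect $+$ or effect $-$.} Let $f_z$ be the density of $\Normal(1/2\pm\lambda(2z-1),\sigma^2)$ conditioned to lie in $[0.4,0.6]$. Since $\lambda/\sigma^2\to0$, we have $1/2\le f_1/f_0\le2$. Let $Y(1)$ have density $f_0$ for always-takers and $2f_1-f_0$ for compliers. Let $Y(0)$ have density $f_1$ for never-takers and $2f_0-f_1$ for compliers. Set the other potential outcomes to $1/2$. Then $Y$ has density $f_Z$ given $(X,Z,W)$, and $\mu_1-\mu_0=\pm2\tilde\lambda$ with $\tilde\lambda/\lambda\to1$.
\end{itemize}
Every choice of arrays and regimes gives $0\le Y\le1$ and a population in $\mathcal P_N^{OM}$. Let $\iota_h=\pm1$ in the effect regimes and $\iota_h=0$ otherwise. Then
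\begin{equation}\label{tau}
\tau_{LATE}=6\tilde\lambda\,g^{-1}\textstyle\sum_h\iota_h .
\end{equation}
LATT, the average effect among treated compliers, has the same value because $\E[\eta(X)|H]=1/2$.

\emph{The role of the link.} Define $\psi(t)=(m(\alpha+tu)-1/2)_{u\in\mathcal U}$, and let $\mathcal L\subset\mathbb R^{\mathcal U}$ be the span of $\{\psi(t):|t|\le1/4\}$. By analyticity, $\mathcal L$ contains every value and derivative of $\psi$. The $j$th derivative at zero is $m^{(j)}(\alpha)(u^j)_{u\in\mathcal U}$. For odd $j$, $m^{(j)}(\alpha)\neq0$. This is clear for $\exp$, and for $\Lambda(x)=1/2+\tanh(x/2)/2$ it follows from the Taylor series of $\tanh$. Hence $\mathcal L$ contains all odd functions on $\mathcal U$, including $\chi$. This is the step that fails for a linear mean.

We can therefore fix finitely many slopes $t_s\in[-1/4,1/4]$ and numbers $c_s$ with $\sum_sc_s\psi(t_s)=\chi$. As $\psi(0)=0$, adding the slope zero lets us arrange that $\sum_sc_s=0$. Let $\mathcal S$ consist of these slope regimes and the two effect regimes, to which we assign $c_\pm=\mp1/2$. Also fix a finite set $\mathcal T\subset[-1/4,1/4]$ such that $\{\dot\psi(t):t\in\mathcal T\}$ spans $\mathcal L$. Such a set exists because $\psi(t)=\int_0^t\dot\psi$.

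\emph{Priors.} Let $\varepsilon_N=N^{-b/2-2\zeta}$. For $|\varepsilon|\le\varepsilon_N$, the prior $\Pi_\varepsilon$ treats the strata independently. It draws $v_h$ uniformly and, independently, assigns a \emph{role} and a regime as follows.
\begin{itemize}
\item For each $j=1,\dots,q$, with probability $1/(2q)$ the stratum has role $j$ and slope $t_h^0+\sigma^2G_h$. Here $t_h^0$ is uniform on $\mathcal T$, and $G_h$ is an independent standard normal conditioned on $|G_h|\le1/\sigma$.
\item For each $s\in\mathcal S$, with probability $1/(2|\mathcal S|)+\varepsilon c_s$ the stratum has role $0$ and regime $s$.
\end{itemize}
We have $\E\iota_h=-\varepsilon$ and $\varepsilon_N\sqrt g\to\infty$. By (\ref{tau}) and Chebyshev's inequality,
\begin{equation}\label{sep}
\tau_{LATE}=\mp6\lambda\varepsilon_N[1+o_p(1)]\quad\text{under }\Pi_{\pm\varepsilon_N}.
\end{equation}

\subsection{What the Design Reveals}\label{design}

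The design is independent of the roles and regimes, so its distribution does not depend on $\varepsilon$. Given the design, the $v_h$ are independent, with posterior probabilities that we denote $p_h(v)$. Let $n_h$ be the sample size in stratum $h$. Let $e_h(v)\in\mathbb R^{n_h}$ have elements $\chi_i(v)-\lambda S_i$, where $\chi_i(v)$ is the value of $\chi$ for unit $i$ if $v_h=v$.

\begin{lemma}\label{l1}
With probability approaching one, the design satisfies, for all $h$,
\begin{equation}\label{gooddesign}
n_h\lambda^2\le\kappa\sigma^2,\qquad \Big|\sum_vp_h(v)e_h(v)\Big|\le N^{-2},\qquad \sum_vp_h(v)e_h(v)e_h(v)'\preceq3I.
\end{equation}
\end{lemma}

\begin{proof}
By a binomial tail bound, $\max_hn_h\le2N/g$ with probability approaching one. This gives the first claim, as $2\kappa\le\sigma^2$. Condition on stratum labels with this property, and fix a stratum with $n$ units. The treatments carry no information on $v$ given the instruments.

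Let $\E_0$ denote expectation when the $S_i$ are fair signs independent of the covariates. The likelihood ratio given $v$ is $L_v=\prod_i[1+\lambda S_i\chi_i(v)]$. With $\E_v$ the uniform average and $e_i=\chi_i(v)-\lambda S_i$, set
\[
x_0=\E_vL_v-1,\qquad x_i=\E_v(L_ve_i),\qquad x_{ij}=\E_v(L_ve_ie_j)\quad(i\ne j).
\]
For independent uniform arrays $v,\tilde v$, let
\[
R=\E_0[\chi_i(v)\chi_i(\tilde v)]=\prod_{l=1}^r\Big[k^{-1}\sum_{j=1}^kv(l,j)\tilde v(l,j)\Big].
\]
Then $\E|R|\le k^{-r/2}\le N^{-10}$. The identity $(1+\lambda S\chi)(\chi-\lambda S)=(1-\lambda^2)\chi$ yields
\begin{align*}
\E_0x_0^2&=\E(1+\lambda^2R)^n-1,\\
\E_0x_i^2&=(1-\lambda^2)^2\,\E[R(1+\lambda^2R)^{n-1}],\\
\E_0x_{ij}^2&=(1-\lambda^2)^4\,\E[R^2(1+\lambda^2R)^{n-2}].
\end{align*}
Each is at most $3N^{-10}$ because $n\lambda^2\le1$. Under the fair-sign law, the probability that any of these variables exceeds $N^{-3}$ in absolute value is thus at most $3(n+1)^2N^{-4}$. The actual law has density $1+x_0$, which adds at most $2N^{-5}$ to this probability. The sum of these bounds over strata tends to zero.

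Outside the exceptional events, the posterior means of $e_i$ and of $e_ie_j$, $i\neq j$, are at most $2N^{-3}$ in absolute value. Together with $e_i^2\le2$, this proves the other two claims.
\end{proof}

\subsection{Smoothness of Sums over Strata}\label{smooth}

The sums can vary across regimes on a much larger scale than the outcome noise, so the noise alone does not hide the regimes. The strata with roles $1,\dots,q$ provide smoothing on the right scale. The next lemma is an instance of Malliavin's integration by parts \citep[Chapter 2]{Nualart}. What matters is that its constant does not depend on the dimension.

\begin{lemma}\label{l2}
Let $V=\sum_hB_h\phi_h(G_h)+\Gamma G_0$ take values in $\mathbb R^M$. Here the $G_h$ and the elements of $G_0$ are independent standard normals, the $B_h:\mathcal L\to\mathbb R^M$ are linear, and the $\phi_h:\mathbb R\to\mathcal L$ are smooth. Suppose that, for some $x_h\in\mathcal L$,
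\begin{gather*}
\textstyle\sum_hB_hB_h'\preceq2I,\qquad \Gamma\Gamma'+\sum_hB_hx_hx_h'B_h'\succeq cI,\\
|\dot\phi_h-\sigma^2x_h|\le C\sigma^3,\qquad|\ddot\phi_h|\le C\sigma^4 .
\end{gather*}
If $\sigma$ is small enough, there is a random vector $\Xi$, a function of the $G$'s, such that $\E(\Xi\Xi')\preceq C_1\sigma^{-4}I$ and $\E[\nabla F(V)]=\E[F(V)\Xi]$ for all smooth, compactly supported $F$. The constant $C_1$ and the required bound on $\sigma$ depend only on $c$ and $C$.
\end{lemma}

\begin{proof}
For any $y\in\mathbb R^M$ and $z_h\in\mathcal L$,
\begin{equation}\label{cols}
\textstyle\sum_h(y'B_hz_h)^2\le2|y|^2\max_h|z_h|^2 .
\end{equation}
The Jacobian $J$ of $V$ with respect to $G=((G_h)_h,G_0)$ has columns $B_h\dot\phi_h(G_h)$ followed by those of $\Gamma$. By (\ref{cols}), replacing each $\dot\phi_h$ by $\sigma^2x_h$ changes $J$ by at most $C\sigma^3$ in operator norm. Hence $JJ'\succeq c\sigma^4I$ for every value of $G$.

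Fix a unit vector $y$, and put $\tilde y=(JJ')^{-1}y$ and $\omega=J'\tilde y$. Then $J\omega=y$, $|\tilde y|\le C\sigma^{-4}$, and $|\omega|\le C\sigma^{-2}$. Gaussian integration by parts gives
\[
\E[y'\nabla F(V)]=\E[F(V)(G'\omega-\operatorname{div}\omega)].
\]
The factor $G'\omega-\operatorname{div}\omega$ is linear in $y$, and we define it to be $y'\Xi$. Integrating by parts again, its second moment is $\E|\omega|^2+\E\operatorname{tr}[(\nabla\omega)^2]\le\E|\omega|^2+\E|\nabla\omega|^2$.

It remains to bound $\nabla\omega$. The matrix $J$ does not depend on $G_0$. Its derivative in $G_h$ has one nonzero column, $b_h=B_h\ddot\phi_h(G_h)$. With $J^+=J'(JJ')^{-1}$ and $\mathbf e_h$ the $h$th coordinate vector,
\[
\partial\omega/\partial G_h=(I-J^+J)\,\mathbf e_h\,(b_h'\tilde y)-J^+b_h\,\omega_h .
\]
The matrix $I-J^+J$ is an orthogonal projection, and $\|J^+\|\le C\sigma^{-2}$. Using (\ref{cols}),
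\[
|\nabla\omega|^2\le2\textstyle\sum_h(b_h'\tilde y)^2+2\|J^+\|^2\max_h|b_h|^2\,|\omega|^2\le C.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t2}}\label{finish}

Fix a design satisfying (\ref{gooddesign}). Through Step 4, probabilities are conditional on it, and all bounds are uniform over such designs. We show that the laws of $A\mathbf Y$ under $\Pi_{\varepsilon_N}$ and $\Pi_{-\varepsilon_N}$ are $o(1)$ apart in total variation. Only the row space of $A$ matters, so we may assume $AA'=I_M$. Let $T=A(\mathbf Y-\tfrac12\one)$, and let $A_h$ contain the columns of $A$ for stratum $h$.

\medskip\noindent\emph{Step 1: removing the truncations.} Take a smooth function $\vartheta$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. For a stratum with a positive role, define $\phi_h$ by
\[
\phi_h(0)=\psi(t_h^0),\qquad \dot\phi_h(0)=\sigma^2\dot\psi(t_h^0),\qquad \ddot\phi_h(x)=\sigma^4\ddot\psi(t_h^0+\sigma^2x)\,\vartheta(\sigma x).
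\]
Then $\phi_h(x)=\psi(t_h^0+\sigma^2x)$ for $|x|\le1/\sigma$, and $\phi_h$ satisfies the derivative bounds of Lemma \ref{l2} with $x_h=\dot\psi(t_h^0)$. Use $\phi_h(G_h)$ in place of $\psi(t_h^0+\sigma^2G_h)$, and drop the conditioning of all normal variables. This changes the law of $\mathbf Y$ by at most $CNe^{-c/\sigma^2}=o(1)$ in total variation.

Define $B_{hv}:\mathcal L\to\mathbb R^M$ by $B_{hv}f=A_h\big(f(u_i(v))\big)_i$, where $i$ ranges over stratum $h$. Note that $|B_{hv}|^2\le n_h$, and write $B_h=B_{hv_h}$. Now $T$ is the sum of independent $\Normal(0,\sigma^2AA')$ noise and one contribution from each stratum. The contribution is $B_h\phi_h(G_h)$ for a positive role. For role $0$ it is $B_h\psi(t_s)$ or $\pm\lambda A_h\mathbf S_h$, where $\mathbf S_h$ collects the $S_i$ in the stratum.

\medskip\noindent\emph{Step 2: setting aside influential strata.} The weights may concentrate on a few strata or on rare values of $v_h$. We handle both by iterative outlier removal, following the idea of \citet{DV}. For a set $\mathcal G$ of pairs $(h,v)$, let
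\[
\Sigma=\sigma^2I+\sum_{(h,v)\in\mathcal G}p_h(v)B_{hv}B_{hv}' .
\]
Start with all pairs. As long as some pair in $\mathcal G$ has $|\Sigma^{-1/2}B_{hv}|^2>\kappa$, remove it and update $\Sigma$. Since $-\log\det(I-Q)\ge\operatorname{tr}Q$ for $0\preceq Q\prec I$, a removal lowers $\log\det\Sigma$ by at least $\kappa p_h(v)$. At all times, $\sigma^2I\preceq\Sigma\preceq(\sigma^2+N)I$. The total removed mass therefore satisfies
\begin{equation}\label{mass}
\bar p\equiv\sum_{(h,v)\notin\mathcal G}p_h(v)\le\frac{2M\log N}{\kappa}.
\end{equation}
Call stratum $h$ \emph{regular} if $(h,v_h)$ is in the final $\mathcal G$. Premultiply $A$, $T$, and every $B_{hv}$ by the final $\Sigma^{-1/2}$, keeping the same symbols. This does not change total variation. With $\Omega=\sigma^2AA'$, we now have
\begin{equation}\label{white}
\Omega+\sum_{(h,v)\in\mathcal G}p_h(v)B_{hv}B_{hv}'=I,\qquad |B_{hv}|^2\le\kappa\ \text{ on }\mathcal G,\qquad\|A\|\le1/\sigma .
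\end{equation}

\medskip\noindent\emph{Step 3: smoothing a test function.} Let $\mathcal F$ be generated by the roles, the $v_h$, and the $t_h^0$. Their law does not depend on $\varepsilon$. Let $\mathcal E\in\mathcal F$ be the event that
\[
\sum_{h\text{ regular}}B_hB_h'\preceq2I,\qquad
\frac{\Omega}{q}+\sum_{h\text{ regular, role }j}B_h\dot\psi(t_h^0)\dot\psi(t_h^0)'B_h'\succeq cI\quad(1\le j\le q).
\]
By (\ref{white}) and the choice of $\mathcal T$, the first matrix has expectation at most $I$, and the others have expectation between $2cI$ and $CI$ for a suitable $c$. The random summands have norm at most $C\kappa$. Thus (\ref{bern}) gives $\PP(\mathcal E^c)\le CMe^{-c/\kappa}$.

Split the noise into $q$ independent $\Normal(0,\Omega/q)$ pieces. Let $V_j$ be the $j$th piece plus the contributions of the regular strata with role $j$. Let $V_0$ collect the irregular strata with positive roles, and let $T_0$ collect all strata with role $0$. Then $T=T_0+V_0+\dots+V_q$, and these terms are independent given $\mathcal F$.

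Take a smooth, compactly supported $F$ with $|F|\le1$, and define
\[
f(x)=\E[F(x+V_0+\dots+V_q)\mid\mathcal F].
\]
On $\mathcal E$, Lemma \ref{l2} applies to $V_1,\dots,V_q$ and gives conditionally independent vectors $\Xi_1,\dots,\Xi_q$. Use a different $V_j$ for each derivative. For $l\le q$ and any tensor $Q$ of order $l$, this gives
\[
\langle\nabla^lf(x),Q\rangle=\E\big[F(x+V_0+\dots+V_q)\,\langle\Xi_1\otimes\dots\otimes\Xi_l,Q\rangle\mid\mathcal F\big].
\]
By independence, the inner product on the right has second moment at most $(C_1\sigma^{-4})^l|Q|^2$. Consequently, on $\mathcal E$,
\begin{equation}\label{deriv}
\sup_x|\nabla^lf(x)|\le C\sigma^{-2q},\qquad1\le l\le q .
\end{equation}

\medskip\noindent\emph{Step 4: differentiating the prior.} Let $\Phi(\varepsilon)$ be the expectation of $F(T)$ under $\Pi_\varepsilon$, as modified in Step 1. Then $\dot\Phi(\varepsilon)=\E[F(T)\sum_h\xi_h]$. Here $\xi_h=c_s/[1/(2|\mathcal S|)+\varepsilon c_s]$ if stratum $h$ has role $0$ and regime $s$, and $\xi_h=0$ for a positive role. The $\xi_h$ are bounded. Given $\mathcal F$, they are independent with mean zero.

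The sum of $\xi_h$ over irregular strata has second moment at most $C\bar p$, so it contributes at most $C\sqrt{\bar p}$ to $|\dot\Phi|$. The event $\mathcal E^c$ contributes at most $Cg\,\PP(\mathcal E^c)=o(1)$.

Let $U_h$ be the contribution of stratum $h$ to $T$ if it is regular with role $0$, and let $U_h=0$ otherwise. For a regular stratum, $\xi_h$ is independent of $T_0-U_h$ given $\mathcal F$. The rest of $\dot\Phi(\varepsilon)$ therefore equals
\[
\E\Big\{\one_{\mathcal E}\sum_h\xi_h\,[f(T_0)-f(T_0-U_h)]\Big\}.
\]
Expand every term around the common point $T_0$. By (\ref{deriv}), the absolute value of this expectation is at most
\begin{equation}\label{taylor}
C\sigma^{-2q}\Big\{\sum_{l=1}^{q-1}\E\Big|\sum_h\xi_hU_h^{\otimes l}\Big|+\sum_h\E|U_h|^q\Big\}.
\end{equation}
The pairs $(\xi_h,U_h)$ are independent across strata, and
\begin{equation}\label{U}
|U_h|^2\le C\kappa,\qquad \Upsilon\equiv\textstyle\sum_h\E(U_hU_h')\preceq CI .
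\end{equation}
For slope regimes, these bounds follow from (\ref{white}). For effect regimes, they follow from (\ref{white}) and $\lambda^2\mathbf S_h\mathbf S_h'\preceq\kappa\sigma^2I$. We now bound the terms in braces in (\ref{taylor}).

The last term is at most $Cg\kappa^{q/2}\le C$, by the choice of $q$. For $l\ge2$, (\ref{U}) gives
\[
\E\Big|\sum_h\xi_hU_h^{\otimes l}\Big|^2\le C\sum_{h,j}\E(U_h'U_j)^2\le C\Big[\operatorname{tr}(\Upsilon^2)+\sum_h\E|U_h|^4\Big]\le CM .
\]
These terms are thus governed by the number of sums, not by the number of strata.

For $l=1$, the covariance matrix of $\sum_h\xi_hU_h$ has trace at most $C\operatorname{tr}\Upsilon\le CM$. To find its mean, recall that the slope regimes satisfy $\sum_sc_s\psi(t_s)=\chi$ and that $c_\pm=\mp1/2$. Hence
\[
\E\sum_h\xi_hU_h=\sum_hA_h\bar e_h,\qquad \bar e_h=\sum_{v:(h,v)\in\mathcal G}p_h(v)e_h(v).
\]
By (\ref{gooddesign}) and the Cauchy--Schwarz inequality,
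\[
|\bar e_h|\le N^{-2}+\Big[3\sum_{v:(h,v)\notin\mathcal G}p_h(v)\Big]^{1/2}.
\]
The mean therefore has norm at most $\|A\|(\sum_h|\bar e_h|^2)^{1/2}\le C\sigma^{-1}(1+\sqrt{\bar p})$.

Collecting these bounds and using (\ref{mass}), for all $|\varepsilon|\le\varepsilon_N$,
\[
|\dot\Phi(\varepsilon)|\le C(\log N)^{2q+2}\sqrt{M/\kappa}\le N^{b/2+\zeta}.
\]
Thus $|\Phi(\varepsilon_N)-\Phi(-\varepsilon_N)|\le2N^{-\zeta}$. Taking the supremum over $F$ and restoring the truncations shows that the total variation distance is $o(1)$.

\medskip\noindent\emph{Step 5: conclusion.} The design has the same law under both priors, and it satisfies (\ref{gooddesign}) with probability approaching one. Hence the probabilities of $\{\hat\tau\ge0\}$ under $\Pi_{\varepsilon_N}$ and of $\{\hat\tau<0\}$ under $\Pi_{-\varepsilon_N}$ sum to $1+o(1)$. By (\ref{sep}), under one of the priors $|\hat\tau-\tau_{LATE}|\ge5\lambda\varepsilon_N$ with probability at least $1/2-o(1)$. The same is then true for some population in its support. Finally,
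\[
5\lambda\varepsilon_N\ge cN^{-1/2+(a-b)/2-7\zeta/2}\ge N^{-1/2+(a-b)/2-\nu}.
\]
Since LATT equals LATE in all of these populations, the theorem is proved. \qed

\medskip
The proof uses a single covariate distribution for each $N$, a constant first stage, and propensity scores that converge uniformly to $1/2$. The bound therefore holds even for a researcher who knows all of this. Setting $W=Z$ in the construction gives the same bound for the average treatment effect under unconfoundedness.

\section{Attaining the Bound in Stratified Designs}\label{attain}

Call a population \textit{$d$-stratified} if it has $g$ known, equally likely strata, $gd\le K$, and $X$ consists of at most $d$ regressors for each stratum. The regressors of a stratum include its indicator and vanish outside it. The populations in Section \ref{lower} are of this kind, with $d$ of order $N^\zeta$ for an arbitrarily small $\zeta$.

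In such populations, equation (\ref{foc}) separates by stratum. This suggests using balancing weights everywhere and estimating their bias from a random sample of strata. The weights below are the minimax weights studied by \citet{Kallus} and \citet{HMZ}. The correction is the difference estimator of survey sampling \citep{CSW}.

\begin{procedure}\mbox{}
\begin{enumerate}
\item For each stratum $h$ and each $z$, choose weights $\omega_i$ that vanish unless $H_i=h$ and $Z_i=z$, and that minimize
\[
\sup_f\Big[\sum_i\omega_if(X_i)-N^{-1}\sum_{i:H_i=h}f(X_i)\Big]^2+\sum_i\omega_i^2 .
\]
Here $f$ ranges over the functions $m(X\beta)$ with the index truncated to $[-C_0,C_0]$. Define $\tilde\theta_{zh}=\sum_i\omega_iY_i$.
\item Draw $g_0=\lfloor(M-1)/(2d)\rfloor$ strata $h_1,\dots,h_{g_0}$ uniformly with replacement. In each of them, solve (\ref{foc}) and compute $\hat\theta_{zh}=N^{-1}\sum_{i:H_i=h}m(X_i\hat\beta_z)$.
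\item Report $\check\tau=(\check\theta_1-\check\theta_0)/(\hat\pi_1-\hat\pi_0)$, where
\[
\check\theta_z=\sum_{h=1}^g\tilde\theta_{zh}+\frac g{g_0}\sum_{j=1}^{g_0}(\hat\theta_{zh_j}-\tilde\theta_{zh_j}).
\]
The second term is omitted if $g_0=0$. $\square$
\end{enumerate}
\end{procedure}

\noindent All terms in $\tilde\theta_{zh}$ combine into one weighted sum, and each sampled stratum requires at most $2d$ more. Hence $\check\tau$ is an $M$-sum estimator.

\begin{theorem}[Attainability]\label{t3}
For any $M\ge1$, uniformly over the $d$-stratified populations in $\mathcal P_N^{OM}$,
\[
\check\tau-\tau_{LATE}=O_p\Big(N^{-1/2}+\sqrt{dK/(MN)}\Big).\ \square
\]
\end{theorem}

\begin{proof}
Let $\theta_{zh}=N^{-1}\sum_{i:H_i=h}\mu_z(X_i)$, and condition on the stratum labels. Evaluate the objective in the first step at the infeasible weights $\one\{H_i=h,Z_i=z\}/[N\PP(Z=z|X_i)]$. The imbalance is then a centered empirical process indexed by a bounded VC-subgraph class of dimension $O(d)$. For such a class, the supremum of the centered sum of $n$ independent draws has second moment at most $Cdn$ \citep[Theorems 2.6.7 and 2.14.1]{VW}. The minimized objective thus has expectation at most $Cdn_h/N^2$.

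Since $\mu_z$ is among the functions balanced and $Y$ is bounded, it follows that $\sum_h\E(\tilde\theta_{zh}-\theta_{zh})^2\le Cd/N$. Also, $\sum_h\theta_{zh}=\theta_z+O_p(N^{-1/2})$. If $g_0=0$, then $M\le2d$, and the Cauchy--Schwarz inequality gives $\check\theta_z-\theta_z=O_p(\sqrt{K/N})$, which suffices.

Suppose $g_0\ge1$, so that $g_0\ge M/(8d)$. By (\ref{rate}),
\[
\sum_h(\hat\theta_{zh}-\theta_{zh})^2\le\frac{\max_hn_h}{N}\,\EN[m(X\hat\beta_z)-\mu_z(X)]^2=O_p\Big(\frac K{gN}\Big).
\]
Given the data, $\check\theta_z$ has mean $\hat\theta_z$ and variance at most
\[
\frac g{g_0}\sum_h(\hat\theta_{zh}-\tilde\theta_{zh})^2=O_p\Big(\frac{K}{g_0N}\Big).
\]
The proof of Theorem \ref{t1} shows that $\hat\theta_z$ and $\hat\pi_z$ are $\sqrt N$-consistent, which completes the argument.
\end{proof}

\noindent On the populations used to prove Theorem \ref{t2}, the upper and lower bounds thus differ by an arbitrarily small power of $N$. Up to that factor, the best achievable squared error is inversely proportional to the number of sums until that number reaches $K$.

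\section{Conclusion}\label{conclusion}

The canonical links in IPWRA reduce the outcome data to $2K$ weighted sums. We have shown that, for logistic and exponential means, no estimator can reduce them further by any power of $N$ and remain $\sqrt N$ doubly robust. The equivalence between linear regression adjustment and weighting therefore has no approximate counterpart for these models, even if one may combine $K^{0.99}$ weighting estimators in an arbitrary way.

The result has three limitations. First, it uses continuously distributed outcomes, which are among those the quasi-likelihood approach is meant to cover. Some condition of this kind is necessary: if $Y$ is known to be binary, the single exact sum $\sum_i2^{-i}Y_i$ reveals every outcome. We have not treated binary outcomes with rounded sums. Second, the weights are chosen before any sum is seen, and we do not know how much is gained by choosing them sequentially. Third, we determine the exponent of the required number of sums but not whether it is exactly of order $K$. Outside stratified designs, the error with fewer sums may also be larger than our lower bound.

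\end{document}
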